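# Uniform Observability of Linear Systems with Quadratic Outputs: An Exact Input Test and a Generic Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system with quadratic outputs can be immersed into a linear time-varying system, on which a Kalman-type observer converges whenever the input makes it uniformly observable. This paper determines those inputs. We first give a necessary and sufficient test, valid for every system and every bounded measurable input. We then decide, for almost every system with no more inputs than states, whether sufficient richness of the input is enough. Either richness of order $n+1$ suffices, where $n$ is the state dimension, or some periodic input that is rich of every order leaves two states of the original system indistinguishable. An explicit count separates the two cases. With one input and one output, it compares one number per oscillatory mode with the threshold $2$.

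## I. Introduction

### A. Motivation

Ranges, airspeeds and energies lead to models of the form
$$\dot x=Ax+Bu,\qquad y_h=\tfrac12x^\top C_hx+d_h^\top x,\quad h=1,\dots,q,\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^p$ and symmetric $C_h$. Berkane, Theodosis, Hamel and Dimarogonas [1] append finitely many quadratic forms to $x$ and obtain the extended system
$$\dot z=\mathcal A(u)z+\mathcal Bu,\qquad y=\mathcal Cz.\tag{2}$$
If a bounded input makes (2) uniformly observable (UO), a Riccati observer estimates $x$ globally and exponentially.

The authors of [1] link this hypothesis to the richness of the input, but do not characterize it. Two questions remain. Which inputs make (2) UO? And is a sufficiently rich input always one of them, as experience with adaptive estimation suggests?

### B. Literature Review

Excitation conditions are known for range-based localization [3], [4], and for single-output systems whose free output response is polynomial in time [2].

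The closest work is Berkane's [5]. For constant dynamics with real spectrum and a time-varying output matrix, it shows that UO is equivalent to excitation on each eigenspace. It also reduces cascades, under regularity conditions but without spectral restriction, to a test on their hidden part. Together these results characterize UO for position chains measured through ranges.

Sufficient richness is the classical condition for parameter convergence in adaptive systems [6]. For general nonlinear systems, Gauthier and Kupka [7] found that, under suitable regularity assumptions, observability for all inputs is generic when $q>p$. Its infinitesimal version is exceptional when $q\le p$. That theory concerns arbitrarily short intervals. Uniform observability permits long windows, which changes the answer at $q=p$.

We use several classical tools: limiting equations [8], the regressor filters of adaptive observers [9], and regular singular points [10]. Counting solutions across singular points follows the idea of index theorems for ordinary differential operators [11]. Irreducibility of a monodromy group containing a reflection is familiar from hypergeometric equations [12].

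### C. Contributions

Theorem III.1 gives an exact test for UO of (2), with no assumption on (1) and no smoothness assumption on the bounded input. It extends the eigenspace principle of [5] to every system (1).

The main result is Theorem IV.1. For all $p\le n$ and $q$, it determines for almost every system whether richness implies UO. It covers both general outputs and purely quadratic outputs. The obstruction comes from the oscillatory modes of $A$. When $q=p$, an input that hides such a mode must solve a periodic equation that may have singular points. Each singular point adds or removes one degree of freedom, and their balance decides the problem.

Both outcomes occur on sets of positive measure. When richness fails, the original system (1) is itself unobservable under a rich input, so the failure is not caused by the immersion. At the other extreme, in every even dimension, a set of single-input single-output systems of positive measure is UO for *every* bounded input.

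## II. Notation

We write $\mathbf L_A(S)=SA+A^\top S$ and $\partial=d/dt$. Inputs are measurable and essentially bounded. For an input $u$ on $[0,\infty)$, extended by zero, $\Omega(u)$ is the set of weak-$*$ limits in $L^\infty(\mathbb R)$ of $u(\cdot+t_k)$ with $t_k\to\infty$. This set is nonempty, compact and invariant under translation.

System (2) is UO if there are $T,\mu>0$ such that
$$\int_t^{t+T}|\mathcal Cz|^2\ge\mu|z(t)|^2$$
for all $t\ge0$ and all solutions of $\dot z=\mathcal A(u)z$. A matrix signal $\Psi$ is *persistently exciting* (PE) if $\int_t^{t+T}\Psi^*\Psi\ge\mu I$ for some $T,\mu>0$ and all $t\ge 0$. The input is *rich of order $\kappa$* if the row formed by the entries of $(\partial+1)^{-j}u$, $1\le j\le\kappa$, is PE.

**Lemma II.1.** *Let $u$ be a bounded input.*

*(a) System (2) fails to be UO if and only if, for some $\bar u\in\Omega(u)$, the equation $\dot z=\mathcal A(\bar u)z$ has a nonzero solution on $\mathbb R$ with $\mathcal Cz\equiv0$.*

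*(b) Let column $j$ of $\Psi$ be $e^{i\omega_jt}$ times the output of a stable time-invariant filter driven by $(u,1)$. Define $\Psi^{\bar u}$ in the same way from the filter solution that is bounded on $\mathbb R$. Then $\Psi$ is PE if and only if $\Psi^{\bar u}c\not\equiv0$ for all $\bar u\in\Omega(u)$ and $c\ne0$.*

*(c) The input is rich of order $\kappa$ if and only if no $\bar u\in\Omega(u)$ satisfies $r(\partial)\bar u=0$ for a nonzero polynomial row $r$ of degree less than $\kappa$.*

Lemmas stated without proof are proved in the Appendix.

## III. Uniform Observability of the Extended System

### A. Arbitrary Systems

Let $S_1,\dots,S_m$ be a basis of the smallest $\mathbf L_A$-invariant space containing the $C_h$. Write
$$\mathbf L_A(S_i)=\sum_jF_{ij}S_j,\qquad C_h=\sum_iL_{hi}S_i.$$
Let $E(u)$ have rows $(Bu)^\top S_i$, and let $D$ have rows $d_h^\top$. Up to a change of basis, the auxiliary states of [1] are $\frac12x^\top S_ix$. The homogeneous part of (2) is therefore
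$$\dot\eta=F\eta+E(u)e,\qquad \dot e=Ae,\qquad \mathcal Cz=L\eta+De.\tag{3}$$
The pair $(L,F)$ is observable, because the rows of the matrices $LF^k$ are the coordinates of a spanning family.

Choose $K$ so that every eigenvalue of $F-KL$ has smaller real part than every eigenvalue of $A$. When $L\eta+De=0$, the first equation of (3) is equivalent to
$$\dot\eta=(F-KL)\eta+(E(u)-KD)e.\tag{4}$$

Let the columns of $V_\lambda$ be a basis of $\ker(A-\lambda I)$. Call $e$ *pure of rate $\sigma$* if
$$e(t)=\sum_{\operatorname{Re}\lambda=\sigma}e^{\lambda t}V_\lambda c_\lambda,\qquad c=(c_\lambda)\neq0.$$

**Lemma III.1.** *In Lemma II.1(a), one may require that $e$ is pure of some rate $\sigma$ and that $e^{-\sigma t}\eta$ is bounded on $\mathbb R$.*

For each eigenvalue of $A$, run the stable filter
$$\dot X_\lambda=(F-KL-\lambda I)X_\lambda+(E(u)-KD)V_\lambda,\qquad X_\lambda(0)=0.$$
For each real part $\sigma$ of an eigenvalue, form the block row
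$$\Psi_\sigma(t)=\Big[\,e^{it\operatorname{Im}\lambda}\big(LX_\lambda(t)+DV_\lambda\big)\Big]_{\operatorname{Re}\lambda=\sigma}.\tag{5}$$
Given $\bar u$ and a pure $e$, the only solution of (4) with $e^{-\sigma t}\eta$ bounded on $\mathbb R$ is $\eta=\sum e^{\lambda t}X_\lambda^{\bar u}c_\lambda$. It satisfies $L\eta+De=e^{\sigma t}\Psi_\sigma^{\bar u}c$. Complex solutions reduce to real ones by taking real and imaginary parts. Lemmas II.1 and III.1 now give the following test.

**Theorem III.1.** *For every system (1) and every bounded measurable input, (2) is UO if and only if each of the signals (5) is PE.*

There are two situations in which richness is as good as any other condition. Call $u$ *band-limited* if it is the restriction of a bounded function whose Fourier transform has compact support.

**Corollary III.1.** *Suppose that some bounded input makes (2) UO.*

*(a) If $A$ has real spectrum, so does every bounded input that is rich of order $m+1$.*

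*(b) If $p=1$, so does every band-limited input that is rich of every order.*

*Proof.* Suppose $\Psi_\sigma^{\bar u}c\equiv0$ with $\bar u\in\Omega(u)$ and $c\ne0$. This identity has the form
$$\sum_je^{i\omega_jt}\big(G_j(\partial)\bar u+\gamma_j\big)=0,$$
with distinct $\omega_j$ and stable, strictly proper $G_j$ having denominators of degree $m$. If all $G_j$ vanished, no input would give UO. Hence some $G_j\neq0$.

In case (a) there is one term. Clearing the denominator and differentiating once contradicts Lemma II.1(c).

In case (b) the spectrum of $\bar u$ is compact, and it is infinite by Lemma II.1(c). Let $\nu$ be its largest accumulation point, and let $\omega_j$ be maximal with $G_j\ne0$. In a small neighborhood of $\nu+\omega_j$, term $j$ has infinite spectrum and all other terms have finite spectrum. They cannot cancel. ∎

*Example 1.* Consider the vehicle of [1, Example 3], with $\dot x_p=v_a+v_w$, $\dot v_a=u$, $\dot v_w=0$ and outputs $\frac12|x_p|^2$, $\frac12|v_a|^2$. The pure solutions are the nonzero constants $(e_p,e_a,-e_a)$. For these, (3) reads
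$$\dot\eta_1=\eta_2,\qquad \dot\eta_2=\eta_3+e_p^\top\bar u,\qquad\dot\eta_3=0,\qquad\dot\eta_4=e_a^\top\bar u,$$
with outputs $\eta_1,\eta_4$. Thus (2) is UO if and only if no $\bar u\in\Omega(u)$ is confined to an affine hyperplane.

### B. Nonresonant Systems

Call $A$ *nonresonant* if $\operatorname{Re}\lambda\ne\operatorname{Re}(\lambda'+\lambda'')$ for all eigenvalues $\lambda,\lambda',\lambda''$. Such a matrix has no eigenvalue on the imaginary axis. Each $\bar u$ then determines a unique solution $\bar x$ of (1) that is bounded on $\mathbb R$.

**Lemma III.2.** *Let $A$ be nonresonant. System (2) fails to be UO if and only if, for some $\bar u\in\Omega(u)$ and some real pure $e$,*
$$e(t)^\top\big(C_h\bar x(t)+d_h\big)\equiv0,\qquad h=1,\dots,q.\tag{6}$$
*In that case $\bar x+e$ and $\bar x-e$ are trajectories of (1) with equal outputs.*

*Proof.* The functions $\eta_i=\bar x^\top S_ie$ solve (3), and $e^{-\sigma t}\eta$ is bounded. The eigenvalues of $F$ have the form $\lambda'+\lambda''$, so no other solution has this bound. The corresponding output is the left side of (6), and Lemma III.1 applies. Finally,
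$$y_h(\bar x+e)-y_h(\bar x-e)=2e^\top(C_h\bar x+d_h).\qquad∎$$

The next example shows the mechanism behind the main theorem.

*Example 2.* Let $\sigma\ne0$ and
$$\dot x_1=\sigma x_1-x_2+u,\qquad\dot x_2=x_1+\sigma x_2,\qquad y=\tfrac12(x_1^2+c\,x_2^2).$$
After a time translation, (6) becomes $x_1\sin t=c\,x_2\cos t$. On $(j\pi,(j+1)\pi)$ its solutions are
$$x_2=\beta_je^{\sigma t}|\sin t|^c,\qquad x_1=c\,x_2\cot t.$$
A bounded input requires $x$ to be locally Lipschitz.

If $c<2$, the only such solution that is bounded on $\mathbb R$ is zero. Hence (2) is UO exactly when $0\notin\Omega(u)$.

If $c\ge2$, the $\beta_j$ are independent. The choice $\beta_j=\pm e^{-\sigma j\pi}$, with arbitrary signs, gives a bounded input that leaves two states indistinguishable. This input is rich of every order. Indeed, its limit inputs have the same form, and a relation $r(\partial)\bar u=0$ would make $x_2$ analytic.

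## IV. Richness for Almost Every System

### A. Masking an Oscillatory Mode

Fix $1\le p\le n$ and $q\ge1$, and put $\ell=n-p$. Let $\mathfrak F_d$ be the space of all systems (1), and let $\mathfrak F_0$ be the subspace with every $d_h=0$. Each carries its own Lebesgue measure. In either family, almost every system has the following properties: $B$ has rank $p$, $A$ is nonresonant with simple eigenvalues, and only conjugate eigenvalues share a real part.

Let $\lambda=\sigma+i\omega$, $\omega>0$, be an eigenvalue with eigenvector $v$. Put $\bar e(t)=\operatorname{Re}(e^{i\omega t}v)$. Let $H(t)$ have rows $\bar e^\top C_h$, and let $k(t)$ have entries $\bar e^\top d_h$. Up to a time translation, (6) is the *masking equation*
$$\dot x=Ax+Bu,\qquad H(t)x+k(t)=0.\tag{7}$$

When $q=p$, a *crossing* is a real zero of $\det(H(t)B)$. For almost every system the crossings are simple, and there are at most $p$ of them per period $\pi/\omega$. Let $w$ and $b$ be left and right null vectors of $HB$ at a crossing. Its *exponent* is
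$$\alpha=-\frac{w^\top HABb}{w^\top\dot HBb}.\tag{8}$$
Give the crossing the sign $+1$ if $\alpha>2$ and $-1$ if $\alpha<2$. Taking suprema over finite runs of consecutive crossings, including the empty run, define
$$\iota_+=\sup\sum\text{signs},\qquad\iota_-=\sup\Big(-\sum\text{signs}\Big).$$

The following table defines when the pair $\lambda,\bar\lambda$ is called *maskable*.

| | $q<p$ | $q=p$ | $q>p$ |
|---|---|---|---|
| $\mathfrak F_d$ | always | if $\iota_-\le n-p$ | never |
| $\mathfrak F_0$ | always | if $\iota_+>n-p$ | never |

We will prove the following for almost every system in each family.

**(M)** *If the pair is maskable, (7) has a periodic solution whose input is bounded and rich of every order. Otherwise, (7) has no solution with $(x,u)$ bounded on $\mathbb R$, apart from the zero solution in $\mathfrak F_0$.*

Rescale time so that $\omega=1$, and choose coordinates $x=(x_1,x_2)$ with $B=[I_p\;\,0]^\top$. Write $H=[M\;\,N]$ and $M=M_c\cos t+M_s\sin t$, and similarly for $H$, $N$ and $k$. Solutions of (7) with locally bounded input are exactly the locally Lipschitz solutions of
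$$\dot x_2=A_{21}x_1+A_{22}x_2,\qquad Mx_1+Nx_2=\varphi,\tag{9}$$
with $\varphi=-k$. The input is then $u=\dot x_1-A_{11}x_1-A_{12}x_2$.

We call $(M,N,A_{21},A_{22},k)$ the *reduced data*, with $k=0$ in $\mathfrak F_0$. They can be treated as free parameters.

**Lemma IV.1.** *Let $q\le p$, and fix a null set of reduced data. For almost every system, each nonreal eigenvalue pair has an eigenvector whose reduced data avoid that set.*

We repeatedly use a *shift argument*. Replacing $A$ by $A+sI$ preserves eigenvectors, crossings and exponents, and multiplies homogeneous solutions of (9) by $e^{st}$. By Fubini's theorem, a Borel property holds almost everywhere if it holds for almost every $s$ on almost every such line.

### B. Square Systems

Let $q=p$. For almost every $M$, the matrices $M_c\pm iM_s$ are invertible, and $\det M$ has $p$ simple complex zeros $\tau_j$ modulo $\pi$. The right null vectors $b_j$ form a basis of $\mathbb C^p$, since they belong to distinct eigenvalues of a pencil. The same holds for the left null vectors $w_j$. Normalize them by $w_j^\top\dot M(\tau_j)b_j=1$, so that $M^{-1}$ has residue $b_jw_j^\top$.

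**Lemma IV.2.** *For almost all square reduced data, no nonzero solution of (7) on an interval without crossings satisfies a relation*
$$\sum_{i=0}^{\nu}r_i(t)x_1^{(i)}+\tilde r(t)x_2+r_*(t)=0\tag{10}$$
*with $r_\nu(\tau_j)b_j\ne0$ for some $j$. Here the coefficients are entire, and are either all $\pi$-periodic or all $\pi$-antiperiodic. In $\mathfrak F_0$ we require $r_*=0$.*

By (9), a nontrivial relation $r(\partial)u=0$ has the form (10), with $r_\nu$ the leading coefficient of $r$. The $b_j$ form a basis, so the lemma excludes it. Every nonzero periodic solution of (7) therefore has an input that is rich of every order. It remains to decide when solutions exist.

If $\ell=0$, then $x=-M^{-1}k$ and all exponents vanish. In $\mathfrak F_0$ this gives $x=0$. In $\mathfrak F_d$, for almost every $k$, the solution is bounded exactly when there is no crossing. Both conclusions agree with (M).

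If $\ell\ge1$ and there is no crossing, eliminating $x_1$ gives a regular $\pi$-periodic equation. By the shift argument it has no multiplier on the unit circle. Its unique bounded solution is periodic, and is zero when $k=0$. This again agrees with (M).

Now let $\ell\geq 1$, with crossings $\dots<t_j<t_{j+1}<\cdots$ and $J\ge1$ crossings per period. Index the null vectors accordingly, and set
$$g_j=A_{21}b_j,\qquad f_j=w_j^\top N(t_j),\qquad R_j=-g_jf_j.$$
Then $\alpha_j=-f_jg_j$, which is not an integer for almost all data. Define
$$\Lambda_j=\begin{cases}\{(\theta^-,\theta^+):\theta^+-\theta^-\in\operatorname{span}g_j\}&\text{for sign }+1,\\[2pt] \{(\theta^-,\theta^+):\theta^+=\theta^-\in\ker f_j\}&\text{for sign }-1.\end{cases}\tag{11}$$
These subspaces of $\mathbb R^\ell\times\mathbb R^\ell$ have dimensions $\ell+1$ and $\ell-1$, respectively.

**Lemma IV.3.** *Let $\alpha_j\notin\mathbb Z$. For smooth $\varphi$, equation (9) has a smooth solution $x^\varphi$ on $(t_{j-1},t_{j+1})$ that depends linearly and continuously on $\varphi$. This solution vanishes near $t_j$ if $\varphi$ does. The locally Lipschitz solutions on this interval are given exactly by*
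$$x_2=x_2^\varphi+P_j(t)|t-t_j|^{R_j}\theta_j^\pm\quad\text{for }\pm(t-t_j)>0,\qquad(\theta_j^-,\theta_j^+)\in\Lambda_j,$$
*where $P_j$ is analytic and invertible, with $P_j(t_j)=I$.*

Gluing neighboring descriptions turns (9) into
$$\theta_{j+1}^--T_j\theta_j^+=c_j(\varphi),\qquad(\theta_j^-,\theta_j^+)\in\Lambda_j.\tag{12}$$
The $T_j$ are invertible, and the $c_j$ are vectors of compactly supported distributions. For $\varphi=-k$, system (12) is $J$-periodic.

Let $\mathcal L(\rho)$ be the linear map given by the left side of (12) on the complexification of $\Lambda_1\times\dots\times\Lambda_J$, with $\theta_{J+1}=\rho\theta_1$.

**Lemma IV.4.** *For almost all square reduced data and all $|\rho|=1$, the map $\mathcal L(\rho)$ is onto if $\iota_-\le\ell$, and is injective if $\iota_+\le\ell$.*

There are four cases.

*1) Family $\mathfrak F_0$, with $\iota_+>\ell$.* Take a run of $J'$ crossings whose signs sum to more than $\ell$. It carries more than $(J'+1)\ell$ unknowns. Matching inside the run and vanishing on both sides impose $(J'+1)\ell$ equations. Hence (7) has a nonzero compactly supported solution. Summing disjoint, equally spaced translates by multiples of $\pi$ gives a periodic solution.

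*2) Family $\mathfrak F_0$, with $\iota_+\le\ell$.* The left inverse $(\mathcal L^*\mathcal L)^{-1}\mathcal L^*$ is smooth on the unit circle, so its Fourier coefficients are summable. Convolution with them shows that every bounded solution of the homogeneous system (12) is zero. Thus the only bounded solution of (7) is zero.

*3) Family $\mathfrak F_d$, with $\iota_-\le\ell$.* Since $\mathcal L(1)$ is onto, (7) has a $\pi$-periodic solution. It is nonzero because $k\ne0$.

*4) Family $\mathfrak F_d$, with $\iota_->\ell$.* Take a run of $J'$ crossings whose signs sum to less than $-\ell$. Its $(J'-1)\ell$ matching equations outnumber its unknowns. There are therefore rows $\zeta_j$, not all zero, such that
$$\psi(\varphi):=\sum_j\zeta_jc_j(\varphi)=0$$
whenever (9) is solvable.

The distribution $\psi$ is nonzero. Indeed, $(A_{22},A_{21})$ is controllable for almost all data. We can thus steer smoothly from the zero solution just after $t_j$ to any homogeneous solution just before $t_{j+1}$. The resulting $\varphi$ is supported inside $(t_j,t_{j+1})$. It gives $c_j$ any prescribed value and leaves the other $c_i$ zero.

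Suppose (7) is solvable for the shifted matrix $A_{22}+sI$. Multiplying the solution by $e^{-st}$ gives $\psi(e^{-st}k)=0$. This expression is analytic in $(s,k_c,k_s)$. If it vanished identically, uniqueness of the Laplace transform would give $(\cos t)\psi=(\sin t)\psi=0$, hence $\psi=0$. Its zero set is therefore null. By Fubini's theorem, (7) has no solution on $\mathbb R$ for almost all such data.

Together with Lemma IV.1, this proves (M) for $q=p$.

### C. Nonsquare Systems and Real Modes

*More outputs than inputs.* Apply Lemmas IV.1 and IV.2 to the first $p$ outputs. Row $p+1$ of (7) is a relation (10) with $\nu=0$ and
$$r_0(\tau_1)b_1=\bar e(\tau_1)^\top C_{p+1}Bb_1.$$
Both $\bar e(\tau_1)$ and $Bb_1$ are nonzero, so this number is nonzero for almost every $C_{p+1}$. Hence (7) has no nonzero solution, which proves (M).

*Fewer outputs than inputs.* Rank-deficient $q\times p$ matrices have codimension at least two. Thus almost every $M$ has full row rank at all real times. Put
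$$M^+=M^\top(MM^\top)^{-1},\qquad\Pi=I-M^+M.$$
For almost every $M$, the kernels of $M(t)$ span $\mathbb R^p$. Indeed, spanning at $p$ fixed times distinct modulo $\pi$ is a rank condition on rational functions of $M_c,M_s$. It holds for the matrix with $\cos t$ on the diagonal and $\sin t$ on the superdiagonal.

Choose a continuous, $\pi$-periodic, piecewise linear $\gamma$ such that the jumps of $\Pi\dot\gamma$ span $\mathbb R^p$. Set
$$x_1=-M^+(k+Nx_2)+\Pi\gamma.$$
By the shift argument, the resulting equation for $x_2$ has no multiplier equal to $1$, so it has a periodic solution. The corresponding input is bounded, and its jumps span $\mathbb R^p$.

If $r(\partial)u=0$ with leading coefficient $r_\nu$, then $r_\nu u$ is continuous. Hence $r_\nu$ annihilates all jumps and must be zero. The input is therefore rich of every order. This completes the proof of (M).

*Real eigenvalues.* For a real eigenvalue $\lambda$ with eigenvector $v$, condition (6) reads $H_\lambda\bar x+Dv=0$, where $H_\lambda$ has rows $v^\top C_h$. It implies
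$$\partial\,H_\lambda\operatorname{adj}(\partial I-A)B\,\bar u=0.$$
For almost every system $H_\lambda B\ne0$. This is then a nontrivial relation of degree $n$, which richness of order $n+1$ excludes.

If $q\ge p$, more can be said. For almost every system, the first $p$ equations determine $x_1$ from $x_2$. By the shift argument, the remaining constant-coefficient equation is hyperbolic, so its only bounded solution is constant. In $\mathfrak F_0$ this forces $\bar u=0$. In $\mathfrak F_d$ with $q=p$, it forces
$$\bar u=u_\lambda:=(H_\lambda A^{-1}B)^{-1}Dv.\tag{13}$$
Conversely, these constants satisfy (6). In $\mathfrak F_d$ with $q>p$, equation $p+1$ fails for almost every $d_{p+1}$.

Combining these facts with (M) and Lemma III.2 gives the main result.

**Theorem IV.1.** *Let $1\le p\le n$ and $q\ge1$. For almost every system in $\mathfrak F_d$, and for almost every system in $\mathfrak F_0$, the following hold.*

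*1) If no eigenvalue pair is maskable, every bounded input that is rich of order $n+1$ makes (2) UO. If moreover $q\ge p$, a bounded input makes (2) UO if and only if $\Omega(u)$ contains no element of the finite set of constant inputs*
$$\mathcal K=\begin{cases}\{0\}&\text{in }\mathfrak F_0,\\ \{u_\lambda:\lambda\text{ a real eigenvalue of }A\}&\text{in }\mathfrak F_d\text{ with }q=p,\\ \emptyset&\text{in }\mathfrak F_d\text{ with }q>p.\end{cases}$$

*2) If some eigenvalue pair is maskable, there is a bounded periodic input, rich of every order, under which two distinct initial states of (1) produce the same outputs for all time. This input does not make (2) UO.*

**Remark IV.1.** In case 2), the two trajectories differ by $2e^{\sigma t}\bar e(t)$. If $\sigma>0$, no observer of any kind can converge from all initial states under this input.

**Remark IV.2.** Let $q=p$, and let $\iota$ be the sum of the signs over one period. If $\iota<0$ then $\iota_-=\infty$, and otherwise $\iota_-\le p/2$. The symmetric statement holds for $\iota_+$. For $n\ge3p/2$, maskability therefore means $\iota\ge0$ in $\mathfrak F_d$ and $\iota>0$ in $\mathfrak F_0$. For $p=q=1$, both conditions become
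$$-\frac{e_0^\top CAB}{e_0^\top A^\top CB}>2,$$
where $e_0\neq0$ lies in the real invariant plane of the pair and satisfies $e_0^\top CB=0$.

**Remark IV.3.** Let $p=q=1$ and $n$ be even, and let $A$ have no real eigenvalue. For a generic $C$ of rank one all exponents vanish, so they remain below $2$ for nearby systems. Almost every system of $\mathfrak F_d$ in this open set is UO for every bounded input. Yet (7) is solvable on every compact interval without crossings, so these systems do have singular inputs on short intervals. Perturbing Example 2 with $c>2$ gives an open set on which case 2) holds almost everywhere.

## V. Conclusion

We characterized the bounded inputs that make the immersion of a linear system with quadratic outputs uniformly observable. For almost every system with $p\le n$, we also decided whether sufficient richness implies this property. The answer depends only on the dimensions, the presence of linear output terms, and the oscillatory modes through their exponents (8).

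Exceptional systems are covered by the input test of Theorem III.1, but not by the dichotomy. The proofs use compactness and do not estimate the window length or the convergence rate. Obtaining such estimates is a natural next step.

## Appendix

### A. Proof of Lemma II.1

Suppose $u(\cdot+t_k)\to\bar u$ weak-$*$. Consider the translated solutions of a linear equation whose coefficients are affine in $u$. If their values at $0$ converge, they converge locally uniformly to a solution for $\bar u$. This follows from the Arzelà–Ascoli theorem and the integral form of the equation.

(a) The UO inequality passes to these limits. Conversely, suppose UO fails. Solutions grow and decay at most exponentially, so for each $k$ there are $t_k\ge k$ and a solution with
$$|z_k(t_k)|=1,\qquad\int_{t_k-k}^{t_k+k}|\mathcal Cz_k|^2\le1/k.$$
A subsequential limit is the required solution.

(b) The translated filter states converge to the unique bounded solution for $\bar u$. Hence $\Psi(\cdot+t_k)\Delta_k^{-1}\to\Psi^{\bar u}$, where $\Delta_k=\operatorname{diag}(e^{i\omega_jt_k})$ is unitary. The PE inequality passes to the limit. If PE fails, choose unit vectors $c_k$ with $\int_{t_k-k}^{t_k+k}|\Psi c_k|^2\le1/k$, and extract a limit of $\Delta_kc_k$ and of the translated inputs.

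(c) Apply (b), noting that $(\partial+1)^\kappa$ is injective on bounded functions on $\mathbb R$. ∎

### B. Proof of Lemma III.1

Take a nonzero solution of (3) with zero output. Observability of $(L,F)$ gives $e\ne0$. By the Jordan form, as $t\to+\infty$,
$$e(t)=t^j\sum_{\operatorname{Re}\lambda=\sigma}e^{\lambda t}v_\lambda+o(t^je^{\sigma t})$$
for some $j$ and $\sigma$, with $v_\lambda\in\ker(A-\lambda I)$ not all zero. Equation (4) gives $\eta(t)=O(t^je^{\sigma t})$.

Translate by $t_k\to\infty$ and divide by $t_k^je^{\sigma t_k}$. Along a subsequence, the inputs converge in $\Omega(u)$, the phases $e^{it_k\operatorname{Im}\lambda}$ converge, and so do the solutions. The limit has zero output, a pure $e$, and bounded $e^{-\sigma t}\eta$. ∎

### C. Proof of Lemma IV.1

By Fubini's theorem and a change of coordinates, fix $B=[I\;\,0]^\top$. Use as parameters $\lambda$, $v$, the last $n-2$ columns of $A$, and the output coefficients. For almost every $A$, the first two entries of $v$ are independent over $\mathbb R$. Then $Av=\lambda v$ determines the first two columns of $A$ rationally. Near a simple eigenvalue, these parameters are local coordinates for the system together with the normalization of $v$.

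The reduced data are a rational function of the parameters. It suffices to show that the image of this function contains an open set. Sard's theorem then makes it a submersion somewhere, hence almost everywhere. Preimages of null sets are therefore null, and Fubini's theorem finishes the proof.

Start from a controllable pair $(A,B)$ in this chart, with eigenvalue $i$ and eigenvector $v=v'+iv''$. Given reduced data, consider the real-linear equations in $\tilde v=\tilde v'+i\tilde v''$:
$$A_{21}\tilde v_1+A_{22}\tilde v_2=i\tilde v_2,\qquad H_c\tilde v''+H_s\tilde v'=0.\tag{14}$$
At the starting point, the first equation has full rank and a solution space of real dimension $2p$. The second reads $\operatorname{Im}(v^*C_h\tilde v)=0$ for all $h$.

If $\operatorname{Im}(v^*C\tilde v)=0$ for every real symmetric $C$, then the symmetric products $v'\cdot\tilde v''$ and $v''\cdot\tilde v'$ agree. Since $v'$ and $v''$ are independent, this forces $\tilde v\in\mathbb Rv$. As $q\le2p-1$, we can choose the $C_h$ so that (14) has full rank.

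For all nearby reduced data, (14) then has a solution $\tilde v$ near $v$, whose real and imaginary parts are independent. Choose the first $p$ rows of $A$ so that $A\tilde v=i\tilde v$, and choose the $d_h$ to produce $k$. The second equation of (14) is exactly the compatibility condition for symmetric $C_h$ producing $H$. Hence all nearby data are attained. ∎

### D. Proof of Lemma IV.3

Put $t_j=0$ and drop the index. Eliminating $x_1=M^{-1}(\varphi-Nx_2)$ gives
$$\dot x_2=(A_{22}-A_{21}M^{-1}N)x_2+A_{21}M^{-1}\varphi.\tag{15}$$
The coefficient has a simple pole with residue $R=-gf$. This residue vanishes on $\ker f$ and satisfies $Rg=\alpha g$.

We use the following theorem [10, Ch. 4]. If no two eigenvalues of the residue differ by a nonzero integer, there is a fundamental matrix $P(t)t^R$ with $P$ analytic and $P(0)=I$. The defining power series also shows that $P$ depends holomorphically on parameters under this condition.

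With $x_2=P\chi$, equation (15) becomes
$$t\dot\chi=R\chi+\vartheta,\qquad\vartheta=tP^{-1}A_{21}M^{-1}\varphi,\qquad\vartheta(0)=g\,w^\top\varphi(0).$$
Decompose along $\ker f\oplus\operatorname{span}g$. The first component of $\vartheta$ vanishes at $0$, so we divide it by $t$ and integrate from $0$. Write the second component as $\sum_{i\le\nu}a_it^i+\vartheta_{\rm rem}$, a Taylor expansion of order $\nu\ge\max(\alpha,0)$. Take
$$\chi_g(t)=\sum_{i\le\nu}\frac{a_it^i}{i-\alpha}+\int_0^1s^{-\alpha-1}\vartheta_{\rm rem}(st)\,ds.$$
This solution is smooth and satisfies $fx_2(0)=w^\top\varphi(0)$, which cancels the pole of $x_1$. The formulas give the stated dependence on $\varphi$. They also give an analytic solution when $\varphi$ is analytic, including at complex zeros of $\det M$.

Homogeneous solutions $x_2=P\theta$ with $\theta\in\ker f$ have analytic $x_1$. The remaining solution on either side of $0$ is
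$$x_2=|t|^\alpha P(t)g,\qquad x_1=\frac{|t|^\alpha}{t}\big(\alpha b+O(t)\big),\tag{16}$$
where the last factor is analytic. If $\alpha<2$, it is not Lipschitz, so its coefficient must vanish on both sides. If $\alpha>2$, it is Lipschitz and tends to zero, so its two coefficients are free. Continuity of $x_2$ matches the components in $\ker f$. This gives (11). ∎

### E. Proof of Lemma IV.2

If $\ell=0$, then $x=-M^{-1}k$. This is zero in $\mathfrak F_0$. In $\mathfrak F_d$, for almost every $k$, it has a pole along $b_j$ at every $\tau_j$, and the leading pole in (10) cannot cancel.

Let $\ell\ge1$. For almost all data, the exponents at all complex zeros $\tau_j$ are nonintegers. Consider germs of homogeneous solutions of (15) at a regular point. Let $\Xi$ denote continuation around $\tau_1$. Let $\Theta$ denote continuation along a fixed path of displacement $\pi$, followed by translation back.

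We claim that, for almost all data, the matrices
$$\Theta^a(\Xi-I)\Theta^{a'},\qquad0\le a,a'<\ell,\tag{17}$$
span all $\ell\times\ell$ matrices. For fixed $M$ they are entire in $(N,A_{21},A_{22})$, so one example suffices.

Take $A_{22}$ real diagonal with distinct entries. Choose $A_{21}$ and $N'$ so that $g=A_{21}b_1$ and $f=w_1^\top N'(\tau_1)$ have no zero entry, and put $N=\varepsilon N'$. As $\varepsilon\to0$, we have $\Theta\to e^{\pi A_{22}}$. By the residue theorem, $(\Xi-I)/\varepsilon$ tends to a diagonal conjugate of $-2\pi i\,gf$. Vandermonde determinants now prove the claim. In particular, $\Theta$ and $\Xi$ have no common invariant subspace other than $0$ and the whole space.

The homogeneous solutions satisfying (10) with $r_*$ omitted form such an invariant subspace. It excludes the branched solution (16) at $\tau_j$, which contributes the nonzero leading term
$$\alpha(\alpha-1)\cdots(\alpha-\nu)\,r_\nu(\tau_j)b_j\,(t-\tau_j)^{\alpha-1-\nu}.$$
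The subspace is therefore zero. This settles $\mathfrak F_0$.

In $\mathfrak F_d$, suppose $x$ satisfies both (7) and (10). Its continuations and $\pi$-translates differ from it by elements of that subspace. Hence $x$ is single-valued and $\pi$-periodic. By Appendix D it has no branched term at any zero of $\det M$, so it is entire.

The functions $M^{-1}N$ and $M^{-1}k$ are bounded for large $|\operatorname{Im}t|$. By Gronwall's inequality $x$ has exponential type, and is thus a trigonometric polynomial.

A highest harmonic $e^{2iat}$ with $a\ge1$ would make $2ia$ an eigenvalue of
$$A_{22}-A_{21}(M_c-iM_s)^{-1}(N_c-iN_s).$$
The shift argument excludes this. So $x$ is a constant in the $p$-dimensional kernel of $[A_{21}\;\,A_{22}]$. Then $(k_c,k_s)=-(H_cx,H_sx)$ lies in a proper subspace of $\mathbb R^{2p}$, which fails for almost every $k$. ∎

### F. Proof of Lemma IV.4

Fix $M$ and one of the finitely many periodic sign patterns. Define $\mathcal L$ by (11) and (12) using this pattern, regardless of the actual exponents. Allow $(N,A_{21},A_{22})$ to be complex.

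The set where all $\alpha_j\notin\mathbb Z$ is connected, being the complement of a proper analytic subset. On it, the $T_j$ and the projectors $I-g_jf_j/(f_jg_j)$ are holomorphic. The rank of $\mathcal L(2)$ is therefore the rank of a holomorphic matrix. One example of full rank proves full rank for almost all real data.

Suppose the pattern has $\iota_+\le\ell$. Let $Q_j$ be the largest sum of signs over runs ending at $j$, allowing the empty run. This sequence is periodic and takes values in $\{0,\dots,\ell\}$. It increases by one at a positive crossing. At a negative crossing it decreases by one, unless it is already zero.

Label a positive crossing $j$ by $Q_j$, and a negative one by $\max(Q_{j-1},1)$. Between two successive positive crossings with label $a$, the sequence must fall from $a$ to $a-1$. Hence a negative crossing with label $a$ lies between them.

Take $A_{22}=0$ and $N=\varepsilon N'$. The $b_j$ over one period are independent, and so are the $w_j$. We can thus arrange that $g_j$ and $(w_j^\top N'(t_j))^\top$ both equal the coordinate vector given by the label of $j$. The spaces $\Lambda_j$ do not depend on $\varepsilon\neq0$, and $T_j\to I$ as $\varepsilon\to0$.

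With $T_j=I$, consider a kernel vector of $\mathcal L(2)$, extended by $\theta_{j+J}=2\theta_j$. Its coordinate $a$ changes only at positive crossings with label $a$, and vanishes at negative crossings with that label. If some positive crossing has label $a$, this coordinate is therefore zero. Otherwise it is constant, and the multiplier $2$ forces it to be zero. So $\mathcal L(2)$ is injective in the limit, and hence for small $\varepsilon\ne0$.

Now suppose $\iota_-\le\ell$. With $T_j=I$, a left null vector $(\zeta_j)$ satisfies $\zeta_j=\zeta_{j-1}$ and $\zeta_jg_j=0$ at positive crossings. At negative crossings it satisfies $\zeta_j-\zeta_{j-1}\in\operatorname{span}f_j$. These are the conditions (11) with the signs exchanged, and the multiplier is $1/2$. The same construction for the opposite pattern makes $\mathcal L(2)$ onto.

In either case, for almost all data, the pencil $\mathcal L(\rho)$ has the asserted rank except at finitely many $\rho$. A shift by $s$ multiplies $T_j$ by $e^{s(t_{j+1}-t_j)}$, and hence multiplies the exceptional values by $e^{s\pi}$. For all but finitely many $s$, none lies on the unit circle. ∎
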